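# Variance Is One More Swap: A Short Proof of the Interchange-Sobol Mis-specification Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Guo, Du and Chen (2026) bounds the distance from a matched-pair interchange index to an ideal Sobol index, and shows that its estimator concentrates uniformly over $K$ transformer components. Their proof treats the numerator and the variance separately, in both the population and the sample. We treat the variance as one more swap, in which the entire prompt is resampled. One triangle inequality then controls all $K+1$ population quantities, one Hoeffding bound controls their estimates, and one identity gives both conclusions. The assumptions, constants and rate are unchanged. The argument also shows that the population bound does not need bounded outputs, and a two-component example attains that bound exactly.

## 1 Introduction

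Interchange interventions measure the role of a transformer component by replacing its activation with one taken from a donor prompt. The Interchange-Group Sobol Decomposition (IGSD) of Guo et al. (2026) divides the mean squared effect of this swap by twice the output variance. For independent activations and exact resampling, this ratio is a total Sobol index. Their main theorem, Proposition 1 of that paper, controls the error when these conditions hold only approximately, and the further error from using finitely many pairs.

The constant in the theorem suggests a shorter route. Its numerator splits as
$$
16B\varepsilon_{\rm int}+3\varepsilon_{\rm dep}
=(8B\varepsilon_{\rm int}+\varepsilon_{\rm dep})+(8B\varepsilon_{\rm int}+2\varepsilon_{\rm dep}).
$$
The first term comes from the swap and the second from twice the variance. The original proof reaches $8B\varepsilon_{\rm int}$ by two different calculations. One suffices, because twice the variance is itself the mean squared effect of a swap. The same observation merges the two sampling calculations.

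We obtain three results from this viewpoint. (1) Both parts of the theorem follow without a moment expansion of the variance or a Taylor expansion of the ratio (Proposition 1). (2) In the population bound, the ideal standard deviation can replace the output bound $B$ (Proposition 2). (3) The coefficient $3$ of the dependence error is optimal (Section 4).

## 2 Related Work and Setup

### 2.1 Related work

**Interchange sensitivity.** The theorem and its assumptions are due to Guo et al. (2026), whose proof is the only earlier one we know. From that proof we retain the difference-of-squares estimate for a swap, the use of the fact that an ideal index is at most one, and the pairing of a Hoeffding bound with a union bound.

**Squared-difference formulas.** The squared-difference form of the total Sobol index goes back to Jansen (1999); see also Sobol' (2001). Azzini et al. (2020, Eq. (5)) write the denominator in this form as well. The representation of the sample variance as a U-statistic is classical (Hoeffding, 1948), and the covariance identity we use appears in Janon et al. (2014, Lemma 1.2). None of these formulas is new. Our observation is that the IGSD assumptions extend to the swap represented by the denominator.

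**Perturbation and concentration.** Panin (2021) bounds the error in Sobol indices by the $L^2$ model error divided by the output standard deviation, the scale that appears in Proposition 2. That result compares two functions under one product measure, so it does not cover matched interchange. Clearing the denominator of a ratio is a standard device (Fieller, 1954). Gamboa et al. (2016) use it with Bennett's inequality to prove concentration for pick-freeze estimators.

### 2.2 Setup

Let $G=(G_1,\dots,G_K)$ be the group activations and $h(G)$ the ideal response. An $L$-layer transformer has $K=2L$ groups, so $K\ge2$. Swapping group $k$ changes $G$ to $G^{(k)}$ and changes the observed output $Y$ to $Y^{(k)}$. Let $Z$ have independent coordinates with the same marginals as $G$, and obtain $Z^{(k)}$ by independently resampling coordinate $k$. Writing $\|\cdot\|$ for the $L^2$ norm, the matched-pair and ideal indices are
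$$
\overline{\rm ST}_k=\frac{\|Y-Y^{(k)}\|^2}{2\operatorname{Var}Y},
\qquad
{\rm ST}^\star_k=\frac{\|h(Z)-h(Z^{(k)})\|^2}{2\operatorname{Var}h(Z)}.
$$

A sample of $M\ge2$ independent matched pairs gives i.i.d. vectors $W_m=(Y_m,Y_m^{(1)},\dots,Y_m^{(K)})$. The estimator is
$$
\widehat{\rm ST}_k=\frac{M^{-1}\sum_m\bigl(Y_m-Y_m^{(k)}\bigr)^2}{2\,\widehat{\operatorname{Var}}\,Y},
$$
with an arbitrary value if the denominator vanishes. We use the divisor $M-1$ in the sample variance. Appendix A.1 also covers the divisor $M$.

## 3 The Full Swap: One Estimate for Numerator and Denominator

### 3.1 Group swaps and the full swap

Let $(Y^{(0)},G^{(0)})$ be an independent copy of the pair $(Y,G)$, and let $Z^{(0)}$ be an independent copy of $Z$. We call index $0$ the *full swap*. For $j=0,1,\dots,K$, put
$$
N_j=\|Y-Y^{(j)}\|^2,\qquad
N_j^G=\|h(G)-h(G^{(j)})\|^2,\qquad
N_j^\star=\|h(Z)-h(Z^{(j)})\|^2.
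$$
At $j=0$, each quantity is twice the corresponding variance. In the sample, the other observations supply the independent copies:
$$
\widehat N_0=\frac{1}{M(M-1)}\sum_{m\ne n}(Y_m-Y_n)^2=2\,\widehat{\operatorname{Var}}\,Y,
\qquad
\widehat N_k=\frac1M\sum_m\bigl(Y_m-Y_m^{(k)}\bigr)^2\quad(k\ge1).
$$
The three indices are therefore
$$
\overline{\rm ST}_k=\frac{N_k}{N_0},\qquad
{\rm ST}^\star_k=\frac{N_k^\star}{N_0^\star},\qquad
\widehat{\rm ST}_k=\frac{\widehat N_k}{\widehat N_0}.
$$
We compare them through the identity
$$
\frac ab-\frac{a'}{b'}=\frac{(a-a')-(a'/b')(b-b')}{b}
\qquad(b,b'>0).
\tag{1}
$$

### 3.2 Theoretical guarantees

Appendix A gives the formal statements and complete proofs. Suppose that responses are bounded by $B$ and that the ideal variance is at least $v_0$. Suppose also that the interchange and dependence errors satisfy $4B\varepsilon_{\rm int}+\varepsilon_{\rm dep}\le v_0/2$. Proposition 1 then states that
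$$
\bigl|\overline{\rm ST}_k-{\rm ST}^\star_k\bigr|\le\frac{16B\varepsilon_{\rm int}+3\varepsilon_{\rm dep}}{v_0},
\qquad
\max_k\bigl|\widehat{\rm ST}_k-\overline{\rm ST}_k\bigr|=O_P\bigl(\sqrt{\log K/M}\bigr).
$$
Each part is proved by estimating all $K+1$ swaps at once and applying (1). Proposition 2 replaces $B$ by $\sigma$ and $v_0$ by $\sigma^2$ in the first conclusion, where $\sigma^2=\operatorname{Var}h(Z)$.

## 4 An Example Attaining the Bound

Let $X,X'$ be independent and uniform on $\{-1,0,1\}$. Take $K=2$, $h(z_1,z_2)=z_1z_2$, and
$$
G=(X,X),\qquad G^{(1)}=(X',X),\qquad G^{(2)}=(X,X').
$$
Let the interchange be exact, so that $Y=X^2$ and $Y^{(k)}=XX'$. Since $\mathbb EX=0$ and $\mathbb EX^2=\mathbb EX^4=2/3$, for $k=1,2$ we have
$$
N_0=N_0^G=\tfrac49,\qquad N_k=N_k^G=\tfrac{10}9,\qquad N_0^\star=N_k^\star=\tfrac89.
$$
The assumptions of Appendix A.1 hold with $B=1$, $\varepsilon_{\rm int}=0$, $\varepsilon_{\rm dep}=2/9$ and $v_0=4/9$. Moreover,
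$$
\overline{\rm ST}_k-{\rm ST}_k^\star=\frac52-1=\frac{3\varepsilon_{\rm dep}}{v_0}.
$$
Thus no smaller constant can replace $3$.

## 5 Discussion and Limitations

The original proof is already elementary. The gain here is that each of three pairs of arguments becomes a single argument.

| Task | Guo et al. (2026) | This proof |
|---|---|---|
| Population error | A swap estimate, then separate estimates for $\mathbb EY^2$ and $(\mathbb EY)^2$ | The swap estimate (3) |
| Sampling error | Concentration of the numerators, then of the variance through $Y$ and $Y^2$ | The tail bound (5) |
| Passing to ratios | A ratio decomposition for (i), then a two-variable Taylor expansion with derivative bounds for (ii) | The identity (1) |

Both proofs use ${\rm ST}_k^\star\le1$, and both keep the sample denominator away from zero.

We do not claim that the coefficient $16$ is optimal. Boundedness is removed only from the population statement, and we still use it for concentration. The bootstrap and identification results of Guo et al. (their Propositions 2–4) are separate statements and are not treated here.

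## Appendix A: Theoretical Foundations

**Organization.** Appendix A.1 states and proves the main theorem, using the notation of Sections 2.2 and 3.1. Appendix A.2 gives the extension to unbounded outputs.

### A.1 Mis-specification Bound: Statement and Proof

The following assumptions are those of Guo et al. (2026). Conditions involving $k$ hold for every $k\in\{1,\dots,K\}$.

**Assumption 1 (Uniform boundedness).** Each of $Y$, $Y^{(k)}$, $h(G)$, $h(G^{(k)})$, $h(Z)$ and $h(Z^{(k)})$ lies in $[-B,B]$ almost surely.

**Assumption 2 (Interchange fidelity).** $\|Y-h(G)\|\le\varepsilon_{\rm int}$ and $\|Y^{(k)}-h(G^{(k)})\|\le\varepsilon_{\rm int}$.

**Assumption 3 (Approximate factorization).** $|\operatorname{Var}h(G)-\operatorname{Var}h(Z)|\le\varepsilon_{\rm dep}$ and $|N_k^G-N_k^\star|\le\varepsilon_{\rm dep}$.

**Assumption 4 (Nondegenerate ideal variance).** $\operatorname{Var}h(Z)\ge v_0>0$ and $4B\varepsilon_{\rm int}+\varepsilon_{\rm dep}\le v_0/2$.

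**Proposition 1 (Guo, Du and Chen).** *Under Assumptions 1–4, the following hold.*

*(i) (Mis-specification bound) For every $k\in\{1,\dots,K\}$,*
$$
\bigl|\overline{\rm ST}_k-{\rm ST}^\star_k\bigr|\le\frac{16B\varepsilon_{\rm int}+3\varepsilon_{\rm dep}}{v_0}.
$$

*(ii) (Uniform sample concentration) For $M$ independent matched pairs, as $M\to\infty$,*
$$
\max_{1\le k\le K}\bigl|\widehat{\rm ST}_k-\overline{\rm ST}_k\bigr|=O_P\bigl(\sqrt{\log K/M}\bigr).
$$

The only result we cite is Hoeffding's inequality for averages over pairs (Hoeffding, 1963, Section 5). If $W_1,\dots,W_M$ are i.i.d., $g$ is measurable with values in $[0,c]$, and $U$ is the average of $g(W_m,W_n)$ over ordered pairs $m\ne n$, then
$$
\Pr\bigl(|U-\mathbb EU|\ge t\bigr)\le2\exp\bigl(-2\lfloor M/2\rfloor t^2/c^2\bigr)\qquad(t>0).
\tag{2}
$$
This is the usual bound for a mean of $\lfloor M/2\rfloor$ independent terms. It applies because $U$ is an average of such means, one for each pairing of the sample, and by convexity this averaging cannot increase the moment generating function.

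**Proof.** (i) Assumptions 1 and 2 also hold for the full swap, since $(Y^{(0)},G^{(0)})$ has the law of $(Y,G)$. For every $j=0,\dots,K$, the triangle inequality shows that $\sqrt{N_j}$ and $\sqrt{N_j^G}$ are at most $2B$ and differ by at most $2\varepsilon_{\rm int}$. Hence
$$
|N_j-N_j^G|\le8B\varepsilon_{\rm int}.
\tag{3}
$$
Assumptions 3 and 4 now give
$$
|N_k-N_k^\star|\le8B\varepsilon_{\rm int}+\varepsilon_{\rm dep},
\qquad
|N_0-N_0^\star|\le8B\varepsilon_{\rm int}+2\varepsilon_{\rm dep}\le v_0.
$$
In particular $N_0\ge v_0$, because $N_0^\star\ge2v_0$.

Given the coordinates $Z_{-k}$ other than $k$, the variables $h(Z)$ and $h(Z^{(k)})$ are i.i.d. Therefore
$$
N_0^\star-N_k^\star
=2\operatorname{Cov}\bigl(h(Z),h(Z^{(k)})\bigr)
=2\operatorname{Var}\bigl(\mathbb E[h(Z)\mid Z_{-k}]\bigr)\ge0.
\tag{4}
$$
So $0\le{\rm ST}_k^\star\le1$, and (1) yields
$$
\bigl|\overline{\rm ST}_k-{\rm ST}^\star_k\bigr|
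\le\frac{|N_k-N_k^\star|+|N_0-N_0^\star|}{N_0}
\le\frac{16B\varepsilon_{\rm int}+3\varepsilon_{\rm dep}}{v_0}.
$$

(ii) Each $\widehat N_j$ is an average over pairs as in (2), with mean $N_j$ and $c=4B^2$. Its summand is $(Y_m-Y_n)^2$ for $j=0$ and $(Y_m-Y_m^{(j)})^2$ otherwise. Thus
$$
\Pr\bigl(|\widehat N_j-N_j|\ge t\bigr)\le p(t):=2\exp\Bigl(-\frac{\lfloor M/2\rfloor t^2}{8B^4}\Bigr)
\qquad(0\le j\le K).
\tag{5}
$$
Outside an event of probability at most $(K+1)p(t)+p(v_0/2)$, all $K+1$ errors are below $t$ and $\widehat N_0\ge v_0/2$. Part (i) and Assumption 4 give $\overline{\rm ST}_k\le3$. Outside that event, (1) therefore yields, for every $k$,
$$
\bigl|\widehat{\rm ST}_k-\overline{\rm ST}_k\bigr|\le\frac{t+3t}{v_0/2}=\frac{8t}{v_0}.
$$
Given $\alpha\in(0,1)$, take
$$
t=B^2\sqrt{\frac{8\log\bigl(2(K+1)/\alpha\bigr)}{\lfloor M/2\rfloor}}=O\bigl(\sqrt{\log K/M}\bigr).
$$
The exceptional probability is then at most $\alpha+p(v_0/2)$, which tends to $\alpha$. $\square$

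**Scope of the rate.** Apart from $\alpha$, the constants in (ii) depend only on $B$ and $v_0$. The model may therefore vary with $M$, and $K$ may grow at any rate. Using the divisor $M$ in the sample variance multiplies $\widehat{\rm ST}_k$ by $M/(M-1)$. The resulting error is at most $2|\widehat{\rm ST}_k-\overline{\rm ST}_k|+3/(M-1)$, so (ii) holds under that convention too.

### A.2 Proposition 2: Unbounded Outputs

**Proposition 2 (The ideal standard deviation replaces the output bound).** *Suppose that all responses are square integrable and that Assumptions 2 and 3 hold. Let $\sigma^2=\operatorname{Var}h(Z)>0$, and suppose that $4\sigma\varepsilon_{\rm int}+\varepsilon_{\rm dep}\le\sigma^2/2$. Then, for every $k$,*
$$
\bigl|\overline{\rm ST}_k-{\rm ST}^\star_k\bigr|\le\frac{16\varepsilon_{\rm int}}{\sigma}+\frac{3\varepsilon_{\rm dep}}{\sigma^2}.
$$

Under Assumptions 1 and 4 we have $v_0\le\sigma^2\le B^2$, so this statement contains Proposition 1(i).

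**Proof.** Inequality (4) needs only square integrability. Together with Assumption 3, it gives $N_j^G\le2\sigma^2+2\varepsilon_{\rm dep}\le3\sigma^2$ for $j=0,\dots,K$. Since $\varepsilon_{\rm int}\le\sigma/8$,
$$
\sqrt{N_j}\le\sqrt{N_j^G}+2\varepsilon_{\rm int}\le\bigl(\sqrt3+\tfrac14\bigr)\sigma<2\sigma.
$$
Both $\sqrt{N_j}$ and $\sqrt{N_j^G}$ are thus at most $2\sigma$. The proof of Proposition 1(i) used Assumption 1 only to bound these two numbers by $2B$. It therefore applies with $B=\sigma$ and $v_0=\sigma^2$. $\square$
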